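# On the Additive Integrality Gap of Two-Stage and Multistage Risk-Averse Facility Location on a Time-Invariant Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the risk-averse capacitated facility location models of Yu and Shen (2021), without prioritization, with $M$ candidate sites, $N$ customers and $T$ stages. Their algorithms round a linear programming (LP) relaxation and lose at most the rent of all $M$ sites in each stage. We determine how far this guarantee can be improved when capacities and shipping costs are time-invariant, in units that bound capacities, unit shipping costs and rents per unit of capacity by one. For the two-stage model, the additive integrality gap is bounded independently of $M$, the scenario tree and the risk parameters. Its worst case grows factorially in $N$: for each fixed $T\ge2$, it equals $(N/(\pi e))^N$ up to factors polynomial in $N$. A randomized polynomial-time algorithm attains the upper bound in expectation. For the multistage model, no bound independent of $M$ exists. For every $\varepsilon>0$, the gap exceeds $M^{1/2-\varepsilon}$ on risk-neutral instances with one customer and $O(1/\varepsilon)$ stages, and achieving that additive error is NP-hard. For fixed risk parameters, the exponent $1/2$ is optimal.

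## 1. Introduction

Firms that open warehouses, depots or charging stations over several years must choose sites under uncertain demand. The resulting stochastic integer programs are large, and they are often solved by rounding an LP relaxation. The additive integrality gap, which is the difference between the integer and LP optimal values, is the best error bound that the relaxation can certify.

In this paper, we examine this gap for the two models without prioritization in Yu and Shen (2021). The two-stage model fixes the whole opening schedule in advance, and the multistage model adapts it to observed demand. For both models, Yu and Shen (2021, Propositions 3 and 5) bound the rounding loss by $\sum_{t}\sum_{i}f_{ti}$, where $f_{ti}$ is the rent of site $i$ in stage $t$. This bound is linear in the number of sites.

**Dependence on the Number of Sites.** With one period and deterministic demand, some optimal LP solution has at most $N$ fractional sites. The gap is then at most $N$ rents, however large $M$ is. Under uncertainty, every scenario adds $N$ demand constraints, and this argument gives nothing for large trees. We ask whether a bound free of both $M$ and the tree exists, and how it must grow with $N$.

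**Two-Stage versus Multistage Models.** We answer these questions for time-invariant capacities and shipping costs, with rents that may vary by stage. Let

$$\beta_N=\Big(\frac{N}{\pi e}\Big)^N,$$

which is $N!/\pi^N$ up to a factor of order $\sqrt N$. In the two-stage model such a bound exists, and the deterministic value $N$ must be replaced by $\beta_N$, up to factors polynomial in $N$ and $\ln T$. In the multistage model no such bound exists, even for $N=1$. Table 1 collects the results.

*Table 1. Worst-case additive integrality gap under Assumption 1.*

| | Two-stage | Multistage |
|---|---|---|
| Yu and Shen (2021) | at most $TM$ | at most $TM$ |
| Lower bound | $(T-1)\beta_N/(320N^2)$ for $N\ge4$ and any risk parameters (Theorem 1) | $M^{1/2-\varepsilon}$, risk-neutral, with $N$ and $T$ depending only on $\varepsilon$ (Theorem 3) |
| Upper bound | $O(N^{7/2}\beta_N T\ln^{3/2}(2T))$ (Theorem 2) | $O(T\sqrt{NM})$ for fixed risk parameters (Theorem 4) |

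Section 2 treats the two-stage model, Section 3 treats the multistage model, and Section 4 concludes. Appendix A discusses earlier work and the origins of our tools. Appendix B contains the proofs.

**Notation.** We write $[n]=\{1,\ldots,n\}$ and $s_+=\max\{s,0\}$, and $\mathbb 1[\cdot]$ is an indicator. The Euclidean norm is $\|\cdot\|$, and $\|A\|_*$ is the sum of the singular values of $A$. Constants in $O(\cdot)$ are absolute unless some parameter is declared fixed.

## 2. Integrality Gap of Risk-Averse Two-Stage Facility Location

We state the models in Section 2.1 and analyze their transportation subproblem in Section 2.2. Section 2.3 gives the lower bound, and Section 2.4 gives a nearly matching algorithm.

### 2.1. Problem Formulations

Demand evolves on a finite scenario tree with root $1$. Node $n$ has stage $t_n$, probability $p_n$, demand $d_n\in\mathbb R^N_+$, parent $n^-$, children $\mathcal C(n)$ and root path $\mathcal P(n)$. Site $i$ has capacity $h_i$ and rent $f_{ti}$, and it serves customer $j$ at unit cost $c_{ij}$. For $x\in[0,1]^M$, let

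$$Q(x,d)=\min_{y\ge0}\Big\{\sum_{i,j}c_{ij}y_{ij}:\ \sum_iy_{ij}=d_j\ \ \forall j,\quad \sum_jy_{ij}\le h_ix_i\ \ \forall i\Big\}.$$

A *plan* assigns to each node a vector $x_n\in[0,1]^M$ with $x_n\ge x_{n^-}$. Thus $x_{ni}$ records whether site $i$ has been opened by node $n$. The plan is *feasible* if $h^{\mathsf T}x_n\ge\sum_jd_{nj}$ for all $n$. It is *static* if $x_n$ depends only on $t_n$, in which case we write $x_t$.

The risk measure in stage $t$ is $\rho_t=(1-\lambda_t)\mathbb E+\lambda_t\mathrm{CVaR}_{\alpha_t}$, with $\lambda_t\in[0,1]$ and $\alpha_t\in(0,1)$. For a random variable $Z$ with outcome probabilities $p$,

$$\mathrm{CVaR}_\alpha(Z)=\max\Big\{\sum_\omega q_\omega Z_\omega:\ 0\le q\le \frac{p}{1-\alpha},\ \sum_\omega q_\omega=1\Big\}.\tag{1}$$

With $d_t$ denoting the random demand in stage $t$, the two-stage model is

$$z^{TS}=\min\ \sum_{t=1}^T\Big(f_t^{\mathsf T}x_t+\rho_t\big(Q(x_t,d_t)\big)\Big)\tag{2}$$

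over feasible static binary plans.

The multistage model uses the expected conditional risk measure of Homem-de-Mello and Pagnoncelli (2016). Put $G_n=f_{t_n}^{\mathsf T}x_n+Q(x_n,d_n)$. Then

$$z^{MS}=\min\ G_1+\sum_{n:\,t_n<T}p_n\,\rho_{t_n+1}\big(G_{n'}:n'\in\mathcal C(n)\big)\tag{3}$$

over all feasible binary plans, where each risk measure uses the conditional probabilities of the children.

Allowing fractional plans gives the LP values $z^{TS}_{LP}$ and $z^{MS}_{LP}$. We set $\mathrm{GAP}^{TS}=z^{TS}-z^{TS}_{LP}$ and $\mathrm{GAP}^{MS}=z^{MS}-z^{MS}_{LP}$.

**Assumption 1.** *Capacities and shipping costs do not depend on the stage, and opening all sites is feasible. Moreover, $0<h_i\le1$, $0\le c_{ij}\le1$ and $0\le f_{ti}\le h_i$.*

**Remark 1.** The inequalities only fix the units. For general nonnegative costs, our upper bounds are multiplied by $(\max_ih_i)\max_{t,i,j}\{c_{ij},f_{ti}/h_i\}$. Time invariance is a real restriction. The bound of Yu and Shen (2021) does not need it and does not involve shipping costs.

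### 2.2. Analysis of the Substructure Problem

For a vector $v$ of customer prices, define the unit margin of site $i$ by

$$g_i(v)=\max\big\{0,\ \max_j(v_j-c_{ij})\big\}.$$

**Lemma 1.** *Under Assumption 1, if $h^{\mathsf T}x\ge\sum_jd_j$, then*
$$Q(x,d)=\max_{v\in[0,1]^N}\Big\{v^{\mathsf T}d-\sum_ih_ix_ig_i(v)\Big\}.$$

A rounding that nearly preserves $\sum_ih_ix_ig_i(v)$ for all $v$ therefore nearly preserves the shipping cost in all scenarios. Increments of $g_i$ turn out to be products of $N$ comparisons. We use two known facts about the $m\times m$ comparison matrix $L_m=(\mathbb 1[a\ge b])_{a,b\in[m]}$.

**Lemma 2.** *(i) $L_m=R_m^2$ for an explicit matrix $R_m$ whose rows and columns have squared norm at most $2+(\ln m)/\pi$. (ii) $\|L_m\|_*\ge m(\ln m)/\pi$.*

Let $g^k_i(v)$ be the margin computed after every $v_j$ and $c_{ij}$ is truncated to $k$ binary digits, with the convention $1=0.111\ldots$. Then $g_i^0=0$ and $|g_i-g^k_i|\le2^{-k}$ on $[0,1]^N$. Define

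$$A^k_{vi}=2^k\big(g^k_i(v)-g^{k-1}_i(v)\big),\qquad B_k=2N\Big(2+\frac{(k+1)\ln2}{\pi}\Big)^N.$$

The entry $A^k_{vi}$ depends only on the first $k$ digits of the prices, so we regard $A^k$ as a matrix with $2^{kN}$ rows.

**Proposition 1.** *For each $k\ge1$, there are vectors $\varphi^k_v$ and $\psi^k_i$ with $A^k_{vi}=\langle\varphi^k_v,\psi^k_i\rangle$, $\|\varphi^k_v\|\le B_k$ and $\|\psi^k_i\|\le1$. The inner products $\langle\psi^k_i,\psi^k_{i'}\rangle$ can be computed in time polynomial in $N$ and $2^k$.*

In both bounds below, the price resolution $1/m$ contributes roughly $\frac1m(\frac{\ln m}{\pi})^N$. This expression is largest at $m=e^N$, where it equals $\beta_N$.

### 2.3. Lower Bound on $\mathrm{GAP}^{TS}$

**Theorem 1.** *For all $N\ge4$, all $T\ge2$ and all risk parameters, there is an instance satisfying Assumption 1, with unit capacities, stagewise independent demand and at most $\lceil e^N\rceil^N$ sites, such that*
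$$\mathrm{GAP}^{TS}\ge\frac{(T-1)\,\beta_N}{320\,N^2}.$$

The construction makes a whole segment of price vectors dual optimal in each scenario. The shipping cost then has a kink at the fractional solution, so a rounding error of either sign is charged. The rents cancel the remaining linear term.

**Remark 2.** Half of this bound holds with metric costs. Replace $c_{ij}$ by $(1+c_{ij})/2\in[\frac12,1]$ and set all other distances to one. This halves every difference $Q(X,d)-Q(x,d)$, and the proof applies with the rent formula halved.

### 2.4. Approximation Algorithm

Let $\mathcal I$ be a set of pairs $(i,I)$, where $i$ is a site and $I$ is a nonempty interval of stages. Intervals of the same site must be disjoint. Signs $\epsilon_{iI}\in\{\pm1\}$ define an array $u$ by $u_{ti}=\epsilon_{iI}$ for $t\in I$, with $u_{ti}=0$ if no interval of site $i$ contains $t$.

**Proposition 2.** *Under Assumption 1, one can sample mean-zero signs in polynomial time such that*
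$$\mathbb E\sup_{v\in[0,1]^N}\Big|\sum_ih_iu_{ti}g_i(v)\Big|=O\big(N^{7/2}\beta_N\ln(2T)\big)\ \ \forall t,\qquad \mathbb E\max_t|h^{\mathsf T}u_t|=O\big(\ln^{3/2}(2T)\big).$$

Running times of our rounding algorithms count real arithmetic operations. The next lemma restores feasibility after rounding.

**Lemma 3.** *Under Assumption 1, given a feasible plan $x$ and a binary plan $X$, one can construct a feasible binary plan $\bar X\ge X$ with*
$$h^{\mathsf T}(\bar X_n-X_n)\le1+\max_{n'\in\mathcal P(n)}|h^{\mathsf T}(X_{n'}-x_{n'})|\quad\forall n.$$
*If $x$ and $X$ are static, so is $\bar X$.*

**Algorithm 1 (Rounding for the two-stage model).**

1. Solve the LP relaxation of (2) and set $K=\lceil\log_2(2M)\rceil$. Round every entry of the optimal plan up to a multiple of $2^{-K}$, obtaining $x^K$.
2. For $b=K,\ldots,1$, form $\mathcal I$ as follows. For each site $i$ and odd integer $o$, include the pair $(i,\{t:2^bx^b_{ti}=o\})$ if its interval is nonempty. Sample $u$ by Proposition 2 and set $x^{b-1}=x^b+2^{-b}u$.
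3. Apply Lemma 3 to $x^K$ and $X=x^0$, and return $\bar X$.

**Theorem 2.** *Under Assumption 1, Algorithm 1 runs in time polynomial in the size of the instance. It returns a feasible static binary plan whose expected objective value is at most*
$$z^{TS}_{LP}+O\big(N^{7/2}\beta_N\,T\ln^{3/2}(2T)\big).$$

Theorems 1 and 2 together give the following.

**Corollary 1.** *Fix $T\ge2$ and the risk parameters. Let $\Gamma_N$ be the supremum of $\mathrm{GAP}^{TS}$ over all $N$-customer instances satisfying Assumption 1. Then $\Gamma_N$ is finite, and*
$$\lim_{N\to\infty}\frac{\Gamma_N^{1/N}}{N}=\frac1{\pi e}.$$

## 3. Integrality Gap of Risk-Averse Multistage Facility Location

In the multistage model, a site opened early restricts a later choice whose costs depend on the scenario. We isolate this effect in Section 3.1 and turn it into a lower bound in Section 3.2. Section 3.3 gives the upper bound.

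### 3.1. Analysis of the Substructure Problem

Take an instance of three-dimensional matching with $M$ triples over disjoint sets $E_1,E_2,E_3$, each of size $q$. Suppose that it has a fractional perfect matching $\bar x$, that is, $\bar x\ge0$ and $\sum_{i\ni a}\bar x_i=1$ for every element $a$. Put

$$\delta=\min_{X\in\{0,1\}^M}\ \sum_a\Big(\sum_{i\ni a}X_i-1\Big)^2.$$

The integer $\delta$ is zero exactly when a perfect matching exists.

Choose an odd prime $m$ and an even $D$ with $m^{D/2}\ge q$, and let $W=Dm^2$. Label the elements of each $E_r$ by distinct members $\tau_a$ of the field with $m^{D/2}$ elements. Write $(\tau_a,\tau_a^2)$ in a basis over the prime field as a vector $b_a\in\{0,\ldots,m-1\}^D$.

A scenario $\omega=(r,w,\theta)$ is drawn uniformly from $[3]\times\{0,\ldots,m-1\}^D\times\{0,\ldots,W-1\}$. It gives triple $i$ the integer score $s^\omega_i=w^{\mathsf T}b_a<W$, where $a$ is the element of $i$ in $E_r$. Define

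$$\bar y^\omega_i=\begin{cases}1,&s^\omega_i<\theta,\\ \bar x_i,&s^\omega_i\ge\theta,\end{cases}\qquad k_\omega=\sum_i\bar y_i^\omega,\qquad \phi_i=1-\frac1W\mathbb E_\omega\big(s^\omega_i-\theta+\tfrac12\big)_+.$$

Triples that share an element of $E_r$ have equal scores, so $k_\omega$ is an integer in $[q,M]$. Also $\phi_i\in[0,1]$. The substructure problem is to minimize

$$\Psi(X,Y)=\sum_i\phi_iX_i+\frac1W\mathbb E_\omega\sum_is^\omega_iY^\omega_i\tag{4}$$

subject to $0\le X\le Y^\omega\le\mathbf 1$, $\sum_iX_i=q$ and $\sum_iY_i^\omega=k_\omega$ for all $\omega$. The pair $(\bar x,\bar y)$ is feasible.

**Proposition 3.** *Every binary feasible solution of (4) has value at least $\Psi(\bar x,\bar y)+\sqrt\delta/(18W^2)$. If $\delta=0$, some binary feasible solution has value $\Psi(\bar x,\bar y)$.*

### 3.2. Lower Bound on $\mathrm{GAP}^{MS}$

**Theorem 3.** *Fix $\varepsilon\in(0,\frac12)$ and an even $D\ge32/\varepsilon$. Consider risk-neutral instances with unit capacities that satisfy Assumption 1 and belong to one of the following classes:*

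*(a) $N=1$, $T=6D+2$, zero shipping costs, nondecreasing demand and stage-dependent rents;*

*(b) $T=3$, $N=3D+2$, and all rents equal to one.*

*Each class contains instances with arbitrarily large $M$ and $\mathrm{GAP}^{MS}>M^{1/2-\varepsilon}$. Moreover, in each class it is NP-hard to find a feasible binary plan of cost at most $z^{MS}+M^{1/2-\varepsilon}$, with the tree given explicitly.*

In both classes, Theorem 2 bounds $\mathrm{GAP}^{TS}$ by a constant that depends only on $D$.

### 3.3. Approximation Algorithm

Independent rounding shows that the exponent $1/2$ cannot be increased. Given an optimal fractional plan $x$ for (3), draw independent uniform variables $U_i\in(0,1)$, set $X_{ni}=\mathbb 1[U_i\le x_{ni}]$, and apply Lemma 3.

**Theorem 4.** *Under Assumption 1, the resulting plan has expected objective value at most $z^{MS}_{LP}+7\Lambda T\sqrt{NM}$, where $\Lambda=\max_t\{1-\lambda_t+\lambda_t/(1-\alpha_t)\}$.*

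**Remark 3.** In an expanding market with bounded capacities, $M$ must grow with demand. Suppose that $N$ and $\Lambda$ are fixed, $M=\Theta(T)$, total demand in stage $t$ is always $\Theta(t)$, and all costs are bounded away from zero. The optimal values are then $\Theta(T^2)$, so the bound $\sum_{t,i}f_{ti}$ certifies only a constant relative error. Theorems 2 and 4 give relative errors $O(T^{-1}\ln^{3/2}T)$ and $O(T^{-1/2})$, respectively.

## 4. Conclusion

On a time-invariant network, the common rounding guarantee of the two models can be improved to very different extents. For a fixed horizon, the worst two-stage gap is $N!/\pi^N$ up to polynomial factors. The multistage gap can be nearly $\sqrt M$, and unless P = NP, no polynomial-time algorithm avoids an error of order $M^{1/2-\varepsilon}$.

Theorem 1 limits guarantees that are certified by the LP relaxation, and it is not a hardness result. Theorem 2 improves the earlier guarantee only when $M$ is large compared with $\beta_N$. We leave open the exact polynomial factor in $N$, the need for the logarithmic factor in $T$, and the corresponding questions with prioritization.

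## Appendix A: Literature Review and Our Contributions

### A.1. Rounding and Duality Gaps in Stochastic Programs

Ahmed and Sahinidis (2003) and Huang and Ahmed (2009) developed asymptotically optimal LP-based schemes for stochastic capacity expansion. Yu and Shen (2021) extended this approach to the models studied here, and Yu and Shen (2024) applied it to risk-averse capacity planning.

Aubin and Ekeland (1976) bounded the duality gap of separable programs in terms of the number of coupling constraints, and Kerdreux et al. (2023) refined such bounds. In our models, that number grows with the tree. Dentcheva and Römisch (2004) compared the gaps of several decomposition schemes. Dey et al. (2026) analyzed dual decomposition on random two-stage packing programs.

We know of no earlier bound for (2) that is free of both $M$ and the tree. We also know of no earlier determination of its growth in $N$, or of the separation from (3).

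### A.2. Discrepancy Theory

The volume bound for rounding and the digit-by-digit scheme are due to Lovász et al. (1986). Chazelle and Lvov (2001) and Matoušek et al. (2020) bounded the discrepancy of high-dimensional boxes by spectral methods. The latter paper is the closest in technique. It uses Kronecker powers of $L_m$, their singular values, and the passage from singular values to determinants.

The constant $1/\pi$ for $L_m$ is classical (Mathias 1993), and the square-root factorization appears in Fichtenberger et al. (2023). Karnin and Liberty (2019) used discrepancy to approximate sums of functions, and Bozzai and Rothvoss (2023) combined chaining with the Gram–Schmidt walk for kernel densities. The labels $(\tau,\tau^2)$ form a Sidon set in the manner of Erdős and Turán (1941). Theorem 3 is similar in spirit to the hardness of discrepancy minimization (Charikar et al. 2011). Theorem 4 is a routine use of randomized rounding (Raghavan and Thompson 1987).

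Our additions are the multiscale factorization of transportation margins, the instances that turn box discrepancy into an integrality gap, and the reduction in Section 3.

## Appendix B: Details of All Needed Proofs

We use the following result.

**Gram–Schmidt walk** (Bansal et al. 2019; Theorem 1.3 of arXiv:1708.01079). *Given vectors $w_1,\ldots,w_s$ of norm at most one, a randomized polynomial-time algorithm outputs signs $\epsilon_1,\ldots,\epsilon_s$ such that $\mathbb E\exp\langle\vartheta,\sum_l\epsilon_lw_l\rangle\le\exp(20\|\vartheta\|^2)$ for every vector $\vartheta$.*

We also use the standard bound $\mathbb E\max_{l\le s}|Z_l|\le\sigma\sqrt{2\ln(2s)}$ for $\sigma$-subgaussian variables $Z_l$.

**Proof of Lemma 1.** Relax the demand equations to "$\ge$" and add an uncapacitated supplier with unit cost one. The optimal value does not change. Surplus flow can be canceled because $c\ge0$, and the new supplier's flow can be moved to unused capacity because $c\le1$. The LP dual of the modified problem is the stated maximum. ∎

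**Proof of Lemma 2.** (i) Let $r_k=4^{-k}\binom{2k}k$ be the Taylor coefficients of $(1-s)^{-1/2}$. Let $R_m$ be lower triangular with entries $r_{a-b}$. Squaring the series gives $R_m^2=L_m$. Wallis's inequality gives $r_k^2\le1/(\pi k)$ for $k\ge1$, so $\sum_{k<m}r_k^2\le1+(1+\ln m)/\pi$.

(ii) The singular values of $L_m$ are $\big(2\sin\frac{(2k-1)\pi}{4m+2}\big)^{-1}$ for $k\in[m]$ (see Matoušek et al. 2020). The $k$th is at least $m/(\pi k)$. Summing over $k$ proves the claim. ∎

**Proof of Proposition 1.** Let $\Phi(w)=\max\{0,w_1,\ldots,w_N\}$. If $w$ is an integer vector, raising $w_j$ by one raises $\Phi(w)$ by $\mathbb 1[w_j\ge0]\prod_{l\ne j}\mathbb 1[w_j\ge w_l]$. For $w=a-b$, this product is

$$\mathbb 1[a_j\ge b_j]\prod_{l\ne j}\mathbb 1[a_j-a_l\ge b_j-b_l].\tag{5}$$

Let $a$ and $b$ be $2^k$ times the $(k-1)$-digit truncations of $v$ and $(c_{ij})_j$, so that $\Phi(a-b)=2^kg_i^{k-1}(v)$. Add the $k$th digits one coordinate at a time. After these $2N$ steps, $\Phi(a-b)=2^kg_i^k(v)$. Throughout, $a$ depends only on $v$, $b$ depends only on $i$, and both have entries in $\{0,\ldots,2^k-1\}$.

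A step on $a_j$ changes $\Phi$ by the digit times (5), evaluated before the step. A step on $b_j$ changes $\Phi$ by minus the digit times (5), evaluated after the step.

Each factor in (5) compares two integers from a range of fewer than $2^{k+1}$ values. By Lemma 2(i), it is the inner product of a row of $R_{2^{k+1}}$ determined by $v$ and a column determined by $i$. Take tensor products over the $N$ factors, absorb the signed digit into the side on which it depends, and concatenate over the $2N$ steps.

This writes $A^k_{vi}$ as an inner product of two vectors of squared norm at most $B_k$. Rescaling gives the stated norms. Each $\langle\psi_i^k,\psi_{i'}^k\rangle$ is a scaled sum of at most $2N$ products of $N$ inner products of columns of $R_{2^{k+1}}$, which gives the time bound. ∎

**Proof of Theorem 1.** Let $m=\lceil e^N\rceil$ and $S=m^N$.

*Step 1: A submatrix with a large determinant.* Index the rows and columns of a matrix $F$ by $[m]^N$, and set $F_{ab}=\mathbb 1[a_j>b_j\text{ for some }j]$. Then $F$ is the all-ones matrix minus $(L_m^{\mathsf T})^{\otimes N}$. Singular values multiply under Kronecker products, so Lemma 2(ii) gives

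$$\|F\|_*\ge S\Big(\frac{\ln m}\pi\Big)^N-S\ge\frac S2\Big(\frac N\pi\Big)^N.$$

The last inequality uses $(N/\pi)^N\ge2$ for $N\ge4$.

Let $\sigma_1\ge\cdots\ge\sigma_S$ be the singular values of $F$, and choose $\nu$ to maximize $\nu\sigma_\nu$. Then $\|F\|_*\le\nu\sigma_\nu(1+\ln S)$.

By the Cauchy–Binet formula, the squares of the $\nu\times\nu$ minors of $F$ sum to the $\nu$th elementary symmetric polynomial in $\sigma_1^2,\ldots,\sigma_S^2$. This is at least $\sigma_\nu^{2\nu}$, and there are at most $(eS/\nu)^{2\nu}$ minors. Hence some $\nu\times\nu$ submatrix $A$ satisfies

$$|\det A|^{1/\nu}\ge\frac{\nu\sigma_\nu}{eS}\ge\frac{(N/\pi)^N}{2e(1+N\ln m)}.\tag{6}$$

*Step 2: A point that is hard to round.* Let $r=\frac\nu{2e}|\det A|^{1/\nu}$. The set $\{u:\|Au\|_1<r\}$ has volume

$$\frac{(2r)^\nu}{\nu!\,|\det A|}=\frac{(\nu/e)^\nu}{\nu!}<1.$$

Its integer translates therefore do not cover the unit cube. So there is $x\in[0,1]^\nu$ with

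$$\|A(x-X)\|_1\ge r\qquad\text{for all }X\in\{0,1\}^\nu.\tag{7}$$

*Step 3: Sites and demands.* Create a unit-capacity site for each column $b$ of $A$, with $c_{bj}=b_j/m$. Create a scenario for each row $a$, as follows. Every site $b$ with $A_{ab}=1$ sends $x_b$ units to a customer $j(a,b)$ that maximizes $a_j-b_j$. Define the demand $d^a$ as the vector of amounts received.

Consider the prices $v^+=a/m$ and $v^-=(a-\mathbf 1)/m$, both in $[0,1]^N$. If $A_{ab}=0$, then $g_b(v^\pm)=0$. If $A_{ab}=1$, then $g_b(v^\pm)=v^\pm_j-c_{bj}$ for $j=j(a,b)$. It follows that $g_b(v^+)-g_b(v^-)=A_{ab}/m$. It also follows that the flow just defined costs $(v^\pm)^{\mathsf T}d^a-\sum_bx_bg_b(v^\pm)$ for both signs.

This cost bounds $Q(x,d^a)$ from above, and Lemma 1 bounds $Q(X,d^a)$ from below. Put $\bar g^a=\frac12(g(v^+)+g(v^-))$. For every $X$ with enough capacity,

$$Q(X,d^a)-Q(x,d^a)\ge\max_\pm\,(x-X)^{\mathsf T}g(v^\pm)=(x-X)^{\mathsf T}\bar g^a+\frac{|(A(x-X))_a|}{2m}.\tag{8}$$

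*Step 4: Probabilities and rents.* Stage 1 has zero demand and zero rents. The later stages are independent. Fix $t\ge2$.

- If $\lambda_t\le\frac12$, give each $d^a$ probability $1/\nu$. Let $q'$ be any maximizer in (1) for $Z=Q(x,d_t)$.
- If $\lambda_t>\frac12$, give zero demand probability $\alpha_t$ and each $d^a$ probability $(1-\alpha_t)/\nu$. Let $q'_a=1/\nu$ for every $a$. This is a maximizer in (1), since $Z=Q(x,d_t)$ is nonnegative and vanishes at zero demand.

In both cases, the probability vector $q=(1-\lambda_t)p+\lambda_tq'$ satisfies $q_a\ge1/(2\nu)$ for every $a$. Moreover, $\rho_t(Z)\ge\mathbb E_qZ$ for all $Z$, with equality at $Z=Q(x,d_t)$.

Set $f_t=\sum_aq_a\bar g^a\in[0,1]^\nu$. Averaging (8) with the weights $q_a$ and using (7), every feasible binary $X$ satisfies

$$f_t^{\mathsf T}(X-x)+\rho_t(Q(X,d_t))-\rho_t(Q(x,d_t))\ge\frac{\|A(x-X)\|_1}{4m\nu}\ge\frac{|\det A|^{1/\nu}}{8em}.$$

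We have $m\le2e^N$ and $1+N\ln m\le1+N+N^2\le\frac{21}{16}N^2$. By (6), the right-hand side is at least $\beta_N/(42e^2N^2)\ge\beta_N/(320N^2)$. The constant plan $x$ is feasible for the relaxation, so summing over $t=2,\ldots,T$ completes the proof. ∎

**Proof of Proposition 2.** Let $\ell=\ln(2T)$ and $K=\lceil\log_2(2M)\rceil$. The indicator of an interval is a difference of two comparisons. Lemma 2(i) with $m=T+1$ therefore gives vectors with $\mathbb 1[t\in I]=\langle\xi_t,\zeta_I\rangle$, $\|\xi_t\|=O(\ell)$ and $\|\zeta_I\|\le1$. The concatenation

$$\psi_i=\tfrac12\big(1,\ \psi^1_i,\ \tfrac12\psi_i^2,\ \ldots,\ \tfrac1K\psi^K_i\big)$$

has squared norm at most $(1+\pi^2/6)/4<1$.

Apply the Gram–Schmidt walk to the vectors $h_i\psi_i\otimes\zeta_I$ for $(i,I)\in\mathcal I$. Its guarantee depends only on their Gram matrix, which is computable in polynomial time by Proposition 1. We may therefore run it on a Cholesky factor of that matrix. Finally, multiply all signs by one independent random sign. This makes them mean zero and preserves the guarantee.

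Taking the direction $(2,0,\ldots,0)\otimes\xi_t$ shows that $h^{\mathsf T}u_t$ is $O(\ell)$-subgaussian. This gives the second estimate.

For the first estimate, place $2k\varphi^k_v$ in the block of $\psi_i^k$ and tensor with $\xi_t$. This shows that $\sum_ih_iu_{ti}A^k_{vi}$ is $O(kB_k\ell)$-subgaussian. We have $g_i^K(v)=\sum_{k\le K}2^{-k}A^k_{vi}$, and $A^k$ has $2^{kN}$ rows. Hence

$$\mathbb E\sup_v\Big|\sum_ih_iu_{ti}g_i(v)\Big|\le M2^{-K}+O\Big(\ell\sqrt N\sum_{k\ge1}k^{3/2}2^{-k}B_k\Big).$$

Put $s_k=2\pi+(k+1)\ln2$. Then $B_k=2N(s_k/\pi)^N$, $2^{-k}=O(e^{-s_k})$ and $k=O(s_k)$. Since $e^{-s_k}\le2e^{-s}$ for $s\in[s_k,s_{k+1}]$, the sum is

$$O\Big(N\pi^{-N}\int_0^\infty s^{N+3/2}e^{-s}\,ds\Big)=O(N^3\beta_N)$$

by Stirling's formula. The term $M2^{-K}\le1$ is absorbed because $\beta_N\ge e^{-\pi}$. ∎

**Proof of Lemma 3.** Work down from the root. At node $n$, start with the sites open in $X_n$ or in $\bar X_{n^-}$. Open further sites in index order until the capacity is at least $h^{\mathsf T}x_n$.

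If no further site is opened, then $\bar X_n-X_n\le\bar X_{n^-}-X_{n^-}$, where the right side is zero at the root. The bound follows by induction. Otherwise $h^{\mathsf T}\bar X_n\le h^{\mathsf T}x_n+1$, which also gives the bound. The rule preserves static plans. ∎

**Proof of Theorem 2.** Step 1 preserves feasibility, raises no shipping cost, and adds at most one to each stage's rent.

In Step 2, the level sets of $t\mapsto x^b_{ti}$ are intervals because $x^b$ is nondecreasing in $t$. Each odd level moves to an adjacent even level. Hence $x^{b-1}$ is a static plan whose entries are multiples of $2^{-(b-1)}$. So $X$ is binary, and $\mathbb EX=x^K$. Define

$$\eta_t=\sup_{v\in[0,1]^N}\Big|\sum_ih_i(X_{ti}-x^K_{ti})g_i(v)\Big|,\qquad\Delta=\max_t|h^{\mathsf T}(X_t-x^K_t)|.$$

Since $\sum_b2^{-b}\le1$, the two bounds of Proposition 2 also hold for $\mathbb E\eta_t$ and $\mathbb E\Delta$.

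Because $\bar X\ge X$ and $g\ge0$, Lemma 1 gives $Q(\bar X_t,d_t)\le Q(x^K_t,d_t)+\eta_t$ in every scenario. The quantity $\eta_t$ does not depend on the scenario, so the risk term increases by at most $\eta_t$. By Lemma 3 and $f_{ti}\le h_i$, Step 3 adds at most $1+\Delta$ to each stage's rent. The expected total loss is thus at most $\sum_t(2+\mathbb E\Delta+\mathbb E\eta_t)$, which is the stated bound.

The algorithm solves one LP and calls Proposition 2 exactly $K$ times, each time with $|\mathcal I|\le MT$. ∎

**Proof of Proposition 3.** Fix a binary feasible $(X,Y)$ and put $u_a=\sum_{i\ni a}X_i-1$.

*Step 1: The cost of an imbalance.* Fix $\omega$ and omit it from the notation. Let $H=\{i:s_i\ge\theta\}$ and $\mu_i=s_i-\theta+\frac12$. Since $\sum_i(Y_i-\bar y_i)=0$,

$$\sum_is_i(Y_i-\bar y_i)=\sum_{i\in H}\mu_i(X_i-\bar x_i)+\sum_{i\in H}\mu_i(Y_i-X_i)+\sum_{i\notin H}|\mu_i|(1-Y_i).\tag{9}$$

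After averaging over $\omega$ and dividing by $W$, the first sum cancels $\sum_i\phi_i(X_i-\bar x_i)$. Here we use $\sum_iX_i=\sum_i\bar x_i$.

The other two sums in (9) total at least $(P+P')/2$, where $P=\sum_{i\in H}(Y_i-X_i)\ge0$ and $P'=\sum_{i\notin H}(1-Y_i)\ge0$. The cardinality constraint gives $P'-P=\sum_{i\in H}(X_i-\bar x_i)$. Therefore

$$\Psi(X,Y)-\Psi(\bar x,\bar y)\ge\frac1{2W}\,\mathbb E_\omega|V_\omega|,\qquad V_{(r,w,\theta)}=\sum_{a\in E_r:\ w^{\mathsf T}b_a\ge\theta}u_a.\tag{10}$$

*Step 2: The imbalance is large on average.* Fix $r$, and let $u^r$ be the restriction of $u$ to $E_r$. Let $\zeta$ be a primitive $m$th root of unity, and put $Z(w)=\sum_{a\in E_r}u_a\zeta^{w^{\mathsf T}b_a}$. The vectors $b_a$ are distinct, so $\mathbb E_w|Z|^2=\|u^r\|^2$.

In odd characteristic, $\tau+\tau'$ and $\tau^2+\tau'^2$ determine the multiset $\{\tau,\tau'\}$. Hence $\mathbb E_w|Z|^4\le2\|u^r\|^4$, and Hölder's inequality gives $\mathbb E_w|Z|\ge\|u^r\|/\sqrt2$.

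Summation by parts gives $Z(w)=V_{(r,w,0)}+\sum_{\theta=1}^{W-1}(\zeta^\theta-\zeta^{\theta-1})V_{(r,w,\theta)}$. Thus $|Z(w)|\le2W\,\mathbb E_\theta|V_{(r,w,\theta)}|$, and

$$\mathbb E_\omega|V_\omega|\ge\frac13\sum_{r=1}^3\frac{\|u^r\|}{3W}\ge\frac{\sqrt\delta}{9W}.$$

Together with (10), this proves the first claim.

*Step 3: The case $\delta=0$.* Let $X$ be a perfect matching. Let $Y^\omega$ equal $X$ on $H$ and one elsewhere. This solution is feasible and the last two sums in (9) vanish, so its value is $\Psi(\bar x,\bar y)$. ∎

**Proof of Theorem 3.** We embed (4) in each class, with one site per triple.

Identify $l\in[3D]$ with a pair $(r',l')\in[3]\times[D]$. Put $\chi_{il}=(b_a)_{l'}/m\in[0,1]$, where $a$ is the element of $i$ in $E_{r'}$. For $\omega=(r,w,\theta)$, put $P^\omega_l=\mathbb 1[r'=r]\,w_{l'}/(Dm)$. Then

$$\sum_lP^\omega_l\le1,\qquad\sum_lP^\omega_l\chi_{il}=\frac{s_i^\omega}W.\tag{11}$$

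In both classes, total demand in stage 1 is $q$. Stage 2 has one node for each $\omega$, with total demand $k_\omega$. Call a plan *tight* if its open capacity equals total demand at every node.

*Class (a).* The rents are $\phi_i$ in stage 1, zero in stage 2, $\chi_{il}$ in stage $2l+1$, and $1-\chi_{il}$ in stage $2l+2$. Given $\omega$, demand jumps permanently from $k_\omega$ to $M$ in stage $2l+2$ with probability $P_l^\omega$. With the remaining probability, it never jumps.

Demand is nondecreasing, so any feasible binary plan can be reduced to a tight one by working down from the root. This raises no cost. Tight plans correspond to feasible solutions $(X,Y)$ of (4).

From stage 2 until a jump in stage $2l+2$, a site in $Y^\omega$ pays $l-1+\chi_{il}$. If there is no jump, it pays $3D$. From the jump onward, all sites are open. By (11) and $\sum_iY_i^\omega=k_\omega$, a tight plan costs $\Psi(X,Y)$ plus a constant.

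*Class (b).* The stage-1 demand belongs to a customer with shipping costs $\phi_i$. The stage-2 demand belongs to a customer with zero shipping costs. In stage 3, with probability $P_l^\omega$, a customer $l$ with shipping costs $\chi_{il}$ demands $k_\omega$. Otherwise the zero-cost customer demands $k_\omega$.

Given a feasible binary plan, let $X$ consist of its $q$ stage-1 sites with the smallest $\phi_i$. Extend $X$ to a set $Y^\omega$ of $k_\omega$ sites that are open at node $\omega$, and keep only $Y^\omega$ open in stages 2 and 3. The costs of stages 1 and 2 do not increase. In stage 3, removing a surplus site saves one unit of rent and raises the shipping cost by at most one. So tight plans again suffice, and by (11) they cost $\Psi(X,Y)$ plus a constant.

*Consequences.* In both classes, the cost formula also holds for fractional tight plans. Let $z_0$ be the cost of the plan given by $(\bar x,\bar y)$. Proposition 3 yields

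$$z_{LP}^{MS}\le z_0,\qquad z^{MS}\ge z_0+\frac{\sqrt\delta}{18D^2m^4},\qquad z^{MS}=z_0\ \text{ if }\delta=0.$$

Start from a matching instance with $M_0$ triples that has a fractional perfect matching. Take $k$ disjoint copies, so that $M=kM_0$. Choose $k$ polynomial in $M_0$ with $M_0\le M^{\varepsilon/2}$ and $4608D^2<M^{\varepsilon/2}$. By Bertrand's postulate, there is an odd prime $m$ with $M^{2/D}\le m\le4M^{2/D}$. Then $m^{D/2}\ge M\ge q$, as required.

If the original instance has a perfect matching, then $\delta=0$. Otherwise $\delta\ge k=M/M_0$, and

$$\frac{\sqrt\delta}{18D^2m^4}\ge\frac{M^{1/2-\varepsilon/4-8/D}}{4608D^2}>M^{1/2-\varepsilon}.$$

For the integrality gap, start from the triples $000,011,101,110$. The vector $\bar x=\frac12\mathbf 1$ is a fractional perfect matching. Any two triples intersect, so there is no perfect matching. Now let $k$ grow.

For hardness, recall that three-dimensional matching is NP-complete (Karp 1972). Instances without a fractional perfect matching can be rejected by linear programming. For the others, the field, the tree and $z_0$ can be constructed in polynomial time, since $D$ is fixed. A plan within $M^{1/2-\varepsilon}$ of optimal costs at most $z_0+M^{1/2-\varepsilon}$ exactly when a perfect matching exists. ∎

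**Proof of Theorem 4.** Fix a node $n$ and an optimal flow $y$ for $Q(x_n,d_n)$. We read $0/0$ as zero. The flow $y'_{ij}=y_{ij}X_{ni}/x_{ni}$ respects the capacities of $X_n$. Cancel its surpluses, and serve its shortfalls from unused capacity of $\bar X_n$. By Lemma 3, the cost $G_n$ increases by at most

$$Z_n=\Big|\sum_i\kappa_i(X_{ni}-x_{ni})\Big|+\sum_j\Big|\sum_iy'_{ij}-d_{nj}\Big|+1+\max_{n'\in\mathcal P(n)}|h^{\mathsf T}(X_{n'}-x_{n'})|,$$

where $\kappa_i=f_{t_ni}+\sum_jc_{ij}y_{ij}/x_{ni}\in[0,2]$.

By independence, the first term has expectation at most $\sqrt M$. The sum $\sum_iy'_{ij}$ has mean $d_{nj}$ and variance at most $\sum_iy_{ij}^2/x_{ni}\le d_{nj}$. So the second term has expectation at most $\sum_j\sqrt{d_{nj}}\le\sqrt{NM}$.

By symmetrization, the last term has expectation at most $2\,\mathbb E\max_{n'}|\sum_i\epsilon_ih_iX_{n'i}|$, where the $\epsilon_i$ are independent uniform signs. Given $X$, the open sets along $\mathcal P(n)$ are nested. These sums are therefore partial sums of one random walk, and Doob's inequality bounds the term's expectation by $4\sqrt M$.

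Hence $\mathbb EZ_n\le7\sqrt{NM}$. By (1), $\rho_t(G+Z)\le\rho_t(G)+\Lambda\,\mathbb EZ$ for every $Z\ge0$. Applying this to each term of (3) and averaging over the rounding completes the proof. ∎
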